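# On Minimax Rates in Cyclic Additive Noise Models: Feedback Removes Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the mechanisms of a nonlinear causal model with feedback and additive Gaussian noise can be learned from observational data. Suppose that a mechanism has smoothness $s$, that $k$ of its incoming edges lie on directed cycles, and that $m$ do not. Its local minimax squared error is of order $n^{-2s/(2s+D)}$ with $D=m+\max(k-2,0)$, where $n$ is replaced by $n/\log n$ if $k=2$. A randomized experiment on all the parents only achieves $D=m+k$. The lower bound holds for every model. The upper bound holds for generic monotone mechanisms on every graph without *nested edges*, a class that contains complete graphs, graphs without feed-forward triangles, and almost all directed graphs. The main step is to show that the Fisher information is equivalent to a Sobolev norm. For strongly connected graphs, this is possible if and only if no edge is nested.

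## 1 Introduction

To predict the outcome of an intervention, one needs the causal mechanisms as well as the causal graph. In an acyclic additive noise model, each mechanism is a regression function. If it has $s$ derivatives and $D$ arguments, it can be learned from $n$ samples with squared error $n^{-2s/(2s+D)}$, and no faster [1]. In the presence of feedback, causes depend on the noise of their own effects, and regression is biased. One would therefore expect cycles to make learning harder.

Mooij, Janzing, Heskes and Schölkopf [2] studied cyclic additive noise models as descriptions of equilibria. They proved generic identifiability of the graph for two variables with Gaussian noise, and proposed to fit the mechanisms with a likelihood that contains a Jacobian determinant. Cyclic models have since been given general foundations [3], and the same likelihood underlies recent methods for interventional data [4, 5]; see [6] for a review. Estimation rates are known for linear cyclic models [7], and the statistical cost of discovering structure under feedback is studied in [8]. Nonparametric estimators for simultaneous equations, such as [9], rely on exogenous regressors. These results do not say how accurately general nonlinear mechanisms can be learned from the equilibrium distribution alone.

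We show that feedback makes this problem *easier*. The determinant makes the density sensitive to derivatives of the mechanisms, so that rapidly oscillating errors become easy to detect. This can remove two dimensions from the problem, and never more.

Two precedents for such a gain are the root-$n$ estimation of an unknown response transformation [10] and the estimation of optimal transport maps, where the exponent also involves the dimension minus two [11]. In both, the Jacobian is governed by one scalar function. Here the gradients of all mechanisms enter a single determinant, and their contributions can cancel. Our main task is to decide for which graphs they do.

## 2 Additive noise models with feedback

Let $G$ be a directed graph on $\{1,\dots,d\}$ without self-loops, with parent sets $\mathrm{pa}(i)$ and child sets $\mathrm{ch}(i)$. A *model* $\theta=(f,\alpha)$ consists of the equations

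$$X_i=f_i(X_{\mathrm{pa}(i)})+E_i,\qquad E_i\sim\mathcal N(0,\alpha_i^{-1})\ \text{independent}. \tag{1}$$

Both the mechanisms $f_i$ and the precisions $\alpha_i$ are unknown, and the parents of a node may interact arbitrarily.

Let $\Delta\ge1$ be the largest in-degree, and fix an integer $s\ge\Delta+1$. We assume that each $f_i$ lies locally in the Sobolev space $H^s$, and hence is $C^1$. We also assume that the matrix $(\sup|\partial_jf_i|)_{ij}$ is finite and has spectral radius below one. For $d=2$ this is the contraction condition of [2]. It guarantees a unique solution of (1).

**The density and its score**
Write $e(x)=x-f(x)$, $J=(\partial_jf_i)_{ij}$ and $R=(I-J)^{-1}$. As in [2], the density of $X$ is

$$p_\theta(x)=\det(I-J(x))\prod_i\sqrt{\alpha_i/2\pi}\,\exp\big(-\alpha_ie_i(x)^2/2\big). \tag{2}$$

An edge that lies on a directed cycle is called a *loop edge*. Only loop edges contribute to the determinant. Let $h=(a,b)$ be a perturbation of $(f,\alpha)$, where $a_i$ is a function of $x_{\mathrm{pa}(i)}$. The derivative of $\log p_\theta$ in the direction $h$ is

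$$S_\theta h=\sum_i\Big(\frac{b_i}{2}(\alpha_i^{-1}-e_i^2)+\alpha_ie_ia_i\Big)-\sum_{\text{loop edges }j\to i}R_{ji}\,\partial_ja_i. \tag{3}$$

**Coercive models**
Fix any cube $Q=[-L,L]^d$, and put $Q_i=[-L,L]^{\mathrm{pa}(i)}$. Let $\mathcal H$ be the Hilbert space of perturbations with norm

$$\|h\|^2=|b|^2+\sum_i\|a_i\|^2_{L^2(Q_i)}+\sum_{\text{loop edges }j\to i}\|\partial_ja_i\|^2_{L^2(Q_i)}.$$

Up to constants, $\|S_\theta h\|_{L^2(Q)}^2$ is the Fisher information carried by observations in $Q$. It is at most a constant times $\|h\|^2$. We call $\theta$ *coercive* if the converse also holds, that is, if for some $\kappa>0$,

$$\|S_\theta h\|_{L^2(Q)}\ge\kappa\|h\|\qquad\text{for all }h\in\mathcal H. \tag{4}$$

Like Korn's inequality in elasticity, (4) bounds many derivatives by a special combination of them. Finally, we call $\theta$ *monotone* if $\partial_jf_i$ has no zero on $Q$ for any loop edge $j\to i$.

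## 3 The information in feedback loops

By a *component* we mean a strongly connected component of $G$. A loop edge $j\to i$ in a component $\mathcal C$ is *nested* if

$$\mathrm{pa}(j)\cap\mathcal C\subseteq\mathrm{pa}(i)\qquad\text{or}\qquad\mathrm{ch}(i)\cap\mathcal C\subseteq\mathrm{ch}(j).$$

**Theorem 1**

*(a) Suppose that $G$ has no nested edge. Then, for every $\alpha$, coercivity holds on an open and dense subset of the monotone models, in the topology of $H^s(Q)$.*

*(b) If $G$ is strongly connected and has a nested edge, then no model is coercive.*

Thus, in a strongly connected graph, two local patterns account for all unavoidable cancellations.

The score is a single equation in several unknown functions, so it is not elliptic in the usual sense. However, each unknown omits some of the variables. When the score is evaluated on a product grid, the same unknowns recur in many equations. We will show that the resulting system is elliptic.

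### 3.1 Necessity, and reduction to one component

**Proof of Theorem 1(b).** Let $j\to i$ be nested, and take $b=0$.

If $\mathrm{pa}(j)\subseteq\mathrm{pa}(i)$, then $e_j$ is a function of $x_{\mathrm{pa}(i)}$. Take $a_i=\sin(\lambda e_j)$, and let all other $a_l$ be zero. The derivative term in (3) is a multiple of $((I-J)R)_{ji}=0$.

If $\mathrm{ch}(i)\subseteq\mathrm{ch}(j)$, let $a$ be $\sin(\lambda x_j)$ times the $i$th column of $I-J$. Each $a_l$ then depends only on $x_{\mathrm{pa}(l)}$. The term of order $\lambda$ in (3) is a multiple of $(R(I-J))_{ji}=0$.

In both cases $\|S_\theta h\|_{L^2(Q)}$ stays bounded as $\lambda\to\infty$, while $\|h\|\to\infty$. $\square$

Openness in (a) holds because the coefficients of (3) depend continuously on $f\in C^1(Q)$. For density, fix a component $\mathcal C$. Write $x$ for its variables and $z$ for all others. For the rest of Section 3, nodes, parents, children and matrices are restricted to $\mathcal C$. For functions $a_l(x_{\mathrm{pa}(l)})$ and numbers $\beta_0,\beta_l$, define

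$$T_z(a,\beta)=\beta_0+\sum_{l\in\mathcal C}\Big(\beta_le_l^2+\alpha_le_la_l-\sum_{j\in\mathrm{pa}(l)}R_{jl}\,\partial_ja_l\Big). \tag{5}$$

**Proposition 1** *Suppose that the model is monotone and $\mathcal C$ has no nested edge. After an arbitrarily small $H^s$ perturbation of the mechanisms in $\mathcal C$, there is $\kappa>0$ such that, for every $z$ in its cube and all $(a,\beta)$,*

$$\|T_z(a,\beta)\|_{L^2([-L,L]^{\mathcal C})}\ge\kappa\,(\|a\|_{H^1}+|\beta|).$$

This implies Theorem 1(a). Apply it to every component, and consider a component without outgoing edges. For fixed $z$, the score (3) has the form (5), with $\beta_l=-b_l/2$ and with the terms of the other components absorbed into $\beta_0$. Squaring and integrating over $z$ bounds the part of $h$ that belongs to this component. We subtract the score of that part, delete the component, and repeat.

If $\mathcal C$ is a single node, the proposition follows from the linear independence of $1,e_l,e_l^2$. From now on, $\mathcal C$ has at least two nodes and no nested edge.

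### 3.2 An algebraic lemma

For a nonempty set $K\subseteq\mathcal C$, let $N_K=\{l:K\subseteq\mathrm{pa}(l)\}$. These are the nodes whose mechanisms can oscillate in all the variables of $K$. Note that $N_K\cap K=\emptyset$. Call a node $v$, and its row of $J$, *frozen* if $\mathrm{pa}(v)\subseteq K$. Vectors in $\mathbb C^K$ are extended by zero.

Say that $l$ *sees* $v$ if $\mathrm{pa}(v)\subseteq\mathrm{pa}(l)$. No node sees one of its parents, because no edge is nested. No node sees one of its children, because there are no self-loops. Finally, no node sees both ends of an edge $j\to v$, since seeing $v$ makes $j$ a parent.

**Lemma 1** *Suppose that $N_K\neq\emptyset$ and $0\ne\xi\in\mathbb C^K$. Let the edge entries of $J$ be nonzero numbers in the frozen rows, and independent indeterminates over a field $\mathbb F\supseteq\mathbb C$ in the other rows. Let $c$ be a vector of rational functions over $\mathbb F$ that vanishes outside $N_K$, such that $c_l$ involves only the rows of nodes that $l$ sees. If $\xi^\top Rc=0$, then $c=0$.*

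**Proof.** No node of $K$ is frozen, since a node of $N_K$ would otherwise see its parent. Hence no edge joins two frozen nodes, and every cycle carries an indeterminate. It follows that all principal minors of $I-J$ are nonzero, and that $R=\sum_tJ^t$ as a formal power series. Put $\rho=\xi^\top R$ and $w=Rc$. Because $(I-J)w=c$ vanishes outside $N_K$, it suffices to show that $w$ vanishes on $N_K$.

First, every $\rho_u$ is nonzero. Take a shortest path from $u$ to the support of $\xi$, and form the product of the indeterminates along it. In any walk from $u$ to that support, nonfrozen nodes are entered, and frozen nodes are left, along edges that carry indeterminates. A walk with the same monomial therefore visits the same nodes, once each. It is then a shortest path on those nodes, and so is the same path. Thus the monomial cannot cancel.

For a nonfrozen node $u$ and $j\in\mathrm{pa}(u)$, differentiating $\xi^\top Rc=0$ gives

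$$\rho_uw_j+\sum_{l\text{ sees }u}\rho_l\,\frac{\partial c_l}{\partial J_{uj}}=0. \tag{6}$$

If no parent set strictly contains $K$, then $c$ is constant. For $j\in N_K$, any child $u$ of $j$ is nonfrozen, so (6) gives $w_j=0$, and we are done.

Otherwise, let $P$ be a parent set that is maximal under inclusion, and let $U=\{u:\mathrm{pa}(u)=P\}$. The nodes of $U$ are nonfrozen, and only nodes of $U$ see them. For $j\in P$, equation (6) says that $-w_j$ is an eigenvalue of $(\partial c_l/\partial J_{uj})_{u,l\in U}$, with eigenvector $\rho_U$. So $w_j$ is algebraic over the field generated by $\mathbb F$ and the rows seen by $U$. Being a rational function, it involves only those rows.

Every node belongs to a maximal parent set, and $K$ is contained in one. Write $D_v$ for any partial derivative in a nonfrozen row $v$. The three properties of seeing now give

$$D_vw_v=0,\qquad D_vw_K=0\ \text{ if }v\in K,\qquad D_jD_vw=0\ \text{ if }j\to v. \tag{7}$$

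Let $v\notin N_K$ be a nonfrozen node such that $w_K$ does not involve row $v$. We claim that $w$ vanishes at $v$ and at its parents. A parent $j$ does not see $v$, so

$$D_vw_j=\sum_{i\in\mathrm{pa}(j)}J_{ji}\,D_vw_i.$$

If $j$ is frozen, the right side is zero by assumption. If not, differentiating with respect to $J_{ji}$ and using (7) gives $D_vw_i=0$, so it is again zero. Hence $w_{\mathrm{pa}(v)}$ does not involve row $v$. By (7), neither does $w_v=\sum_jJ_{vj}w_j$. This proves the claim.

By (7), the claim applies to each $v\in K$, so $w_K=0$. It therefore applies to every nonfrozen $v\notin N_K$. Now let $l\in N_K$ and $j\in K$. Since $j\to l$ is not nested, $l$ has a child $v\notin\mathrm{ch}(j)$. This child is outside $N_K$, and it is nonfrozen because $l\notin K$. Thus $w_l=0$. $\square$

### 3.3 Finite grids

A *grid* is a product $\Gamma=\prod_{j\in\mathcal C}\Gamma_j$ of finite index sets. *Data* on $\Gamma$ consist of a real position for each index, together with a value and a gradient of $f_l$ at each element of $\Gamma_{\mathrm{pa}(l)}$. They define $e(r)$, $J(r)$ and $R(r)$ for $r\in\Gamma$. A property of data is *generic* if it holds outside a proper algebraic subset.

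In a *$K$-grid*, the factors $\Gamma_j$ with $j\in K$ are singletons, so each frozen node has just one value and one gradient. It has *side* $g$ if the other factors have $g$ elements. For $0\ne\xi\in\mathbb C^K$ and $\tau\in\{0,1\}$, consider on such a grid the linear system

$$\sum_{l\in N_K}\Big(\tau\alpha_le_l(r)-(\xi^\top R(r))_l\Big)\,c_l(r_{\mathrm{pa}(l)})=0,\qquad r\in\Gamma. \tag{$E_K$}$$

We call it *injective* if its only solution is $c=0$.

**Lemma 2** *Let $c$ solve $(E_K)$ on $\Gamma$ and vanish on a subgrid $B$. Given $r\in\Gamma$, put $K^*=K\cup\{j:r_j\notin B_j\}$. Suppose that, whenever $K\subsetneq K'\subseteq K^*$, the system $(E_{K'})$ with the same $\xi,\tau$ is injective on*

$$B^{K'}=\{r_{K'}\}\times\prod_{j\notin K'}B_j.$$

*Then $c$ vanishes at $r$.*

**Proof.** We show by induction on $K'$ that $c$ vanishes on $B^{K'}$, starting from $B^K=B$. If $l\in N_K\setminus N_{K'}$, the values of $c_l$ on $B^{K'}$ already occur on $B^{K'\cap\mathrm{pa}(l)}$, and so are zero. The remaining unknowns solve $(E_{K'})$, and vanish too. Finally, $r\in B^{K^*}$. $\square$

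**Lemma 3** *There is an integer $g$, depending only on the graph, with the following property. Fix $K,\xi,\tau$, and any data for the frozen nodes whose gradient entries are nonzero. On a $K$-grid of side at least $g$, the system $(E_K)$ is injective for generic values of the remaining data.*

**Proof.** Full column rank for one choice of data implies full column rank generically. Positions and values can be chosen so that $e_l=0$ for all $l\notin K$. It therefore suffices to treat $\tau=0$. We regard the nonfrozen gradient entries as indeterminates. Injectivity at one side implies it at larger sides, by restriction to subgrids.

We use downward induction on $K$. There is nothing to prove if $N_K=\emptyset$, as happens for $K=\mathcal C$. Let $g'$ work for all strict supersets of $K$. By specialization, this also covers frozen entries that are indeterminates. Lemma 2 then shows that a solution on any larger $K$-grid is determined by its restriction to a subgrid of side $g'$.

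Let $\mathcal S_t$ be the solution space on $\{1,\dots,t\}^{\mathcal C\setminus K}$, over the field of rational functions in all the indeterminates. For $t\ge g'$, the restriction map $\mathcal S_{t+1}\to\mathcal S_t$ is injective. It is therefore bijective for some $t\le g'+\dim\mathcal S_{g'}$, and this number is bounded in terms of the graph.

Choose a basis of $\mathcal S_t$ that involves only the indeterminates on its own grid. Extend a basis vector to $c\in\mathcal S_{t+1}$, and let $r=(t+1,\dots,t+1)$. For $l\in N_K$, consider the subgrid in which only coordinates in $\mathrm{pa}(l)$ may equal $t+1$. On that subgrid, the extension is the unique solution of a linear system. Hence $c_l(r_{\mathrm{pa}(l)})$ involves only the indeterminates of that subgrid. A nonfrozen row $v$ of $J(r)$ occurs among them only if $l$ sees $v$.

Lemma 1 now applies at $r$, with all other indeterminates placed in $\mathbb F$. It shows that $c$ vanishes at $r$, and hence that every element of $\mathcal S_{t+1}$ does. The system is invariant under permutations of the indices in each coordinate, together with their indeterminates. So its solutions vanish at every point. $\square$

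### 3.4 Proof of Proposition 1

We use two classical results.

- *The Aronszajn–Smith inequality* [12]. Let $P(\partial)$ be a homogeneous first-order matrix operator with constant coefficients, such that $P(\zeta)$ is injective for every nonzero complex $\zeta$. Then $\|\nabla U\|_2\le C(\|P(\partial)U\|_2+\|U\|_2)$ for all $U\in H^1$ on the unit cube.
- *Analytic regularity* [13]. If a linear differential operator $\mathcal L$ has analytic coefficients, and its principal symbol is injective at all nonzero real frequencies, then the solutions of $\mathcal LU=0$ are analytic. This is the usual theorem applied to the elliptic system $\mathcal L^*\mathcal L$.

**Step 1: choice of the perturbation.** Approximate the mechanisms on $Q$ by polynomials, and then add small polynomials in $x_{\mathrm{pa}(l)}$ of a fixed large degree. These changes extend to small $H^s$ functions on the whole space, so contraction and monotonicity are preserved.

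Take $g\ge3^d$ as in Lemma 3. Choose $3d\,2^d+d+1$ *blocks*, each consisting of $g$ positions in $(-L,L)$ for every coordinate, with all positions distinct. Let $\omega$ collect these positions and the coefficients of the added polynomials. A block $B$ is *bad* for $(K,\tau,x_K,z,\xi)$ if $(E_K)$ is not injective on $\{x_K\}\times\prod_{j\notin K}B_j$, with data read from the model at $z$.

We claim that, for almost every $\omega$, at most $3d$ blocks are bad for any one tuple. This is a standard transversality count. Fix $K$, $\tau$ and $3d+1$ blocks. Their systems share only $\xi$ and the frozen data. By Lemma 3, the set of $(\xi,\text{data})$ for which all these blocks are bad is semialgebraic of codimension at least $3d+1$. By Hermite interpolation, the map

$$(x_K,z,\xi,\omega)\mapsto(\xi,\text{data})$$

is a submersion, so the preimage also has codimension at least $3d+1$. Since $(x_K,z,\xi)$ has real dimension at most $3d$, the preimage projects to a null set of $\omega$. A finite union proves the claim.

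**Step 2: an elliptic system.** Let $\Gamma_j$ index all block positions in coordinate $j$. We allow one further index, placed at an arbitrary $x_j\in[-L,L]$. Now regard all positions $y=(y_{j\nu})$ as independent variables, and put $y_r=(y_{j,r_j})_j$. Consider unknown functions $\beta_0(y)$, $\beta_l(y)$ and $A_{l,r}(y)$, where the label $r$ in $A_{l,r}$ matters only through $r_{\mathrm{pa}(l)}$. Define an operator $\mathcal L$ with two groups of components:

1. for each $r\in\Gamma$, the expression (5) with coefficients evaluated at $y_r$, with $a_l$ replaced by $A_{l,r}$ and $\partial_j$ by $\partial/\partial y_{j,r_j}$;
2. all first derivatives of $\beta$, and the first derivatives of $A_{l,r}$ in every variable other than the $y_{j,r_j}$ with $j\in\mathrm{pa}(l)$.

If $\beta$ is constant and $A_{l,r}(y)=a_l(y_r)$, the first group equals $T_z(a,\beta)(y_r)$ and the second vanishes.

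Evaluate the coefficients at the chosen positions, and replace $\partial$ by a complex vector $\zeta\ne0$. We claim that both the principal symbol ($\tau=0$) and the full symbol ($\tau=1$) are injective.

For a vector $(c,\beta)$ in the kernel, the second group gives $\beta=0$. It also gives $c_{l,r}=0$ unless $\zeta$ is supported in $\{(j,r_j):j\in\mathrm{pa}(l)\}$. We may thus assume that the support of $\zeta$ is $\{(j,\nu_j):j\in K\}$ for some $K$. On the points with $r_K=\nu_K$, the first group is then $(E_K)$, where $\xi$ lists the nonzero entries of $\zeta$. Given such a point $r$, Step 1 provides a block that contains no index of $r$ and is not bad at the positions of $r_{K'}$ for any $K'\supseteq K$. The solution vanishes on the $K$-grid of this block, and hence at $r$ by Lemma 2. This proves the claim.

Apply the Aronszajn–Smith inequality on a small cube of admissible positions that is a relative neighbourhood of the chosen ones. Under rescaling, only the constant multiplying $\|U\|_2$ changes. On a small enough cube, and for all nearby $z$, the variation of the leading coefficients can therefore be absorbed into the left side. The result bounds $\nabla a$ near the arbitrary point $x$. A finite cover gives, uniformly in $z$,

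$$\|a\|_{H^1}\le C\big(\|T_z(a,\beta)\|_2+\|a\|_2+|\beta|\big). \tag{8}$$

Analytic regularity also shows that every $H^1$ solution of $T_z(a,\beta)=0$ is analytic in the open cube.

**Step 3: a finite test for the kernel.** Fix one $z$ and omit the further index. Let $\mathcal L_*$ be the constant-coefficient operator obtained from $\mathcal L$ at the chosen positions. At $\zeta=0$, the kernel of its full symbol is given by

$$\beta_0+\sum_l\big(\beta_le_l(r)^2+\alpha_le_l(r)\,c_l(r_{\mathrm{pa}(l)})\big)=0,\qquad r\in\Gamma. \tag{9}$$

This system is generically injective. It suffices to give one example with at most $3^d$ indices per coordinate. Let an index in coordinate $j$ consist of a position in $\{0,1,2\}$ and a residue $\sigma_{lj}\in\mathbb Z/3$ for each child $l$. Let the value of $f_l$ be $\sum_j\sigma_{lj}$, reduced to $\{0,1,2\}$.

Fix $i$ and the indices on $\mathrm{pa}(i)$. Each $l\in\mathrm{pa}(i)$ has a parent outside $\mathrm{pa}(i)$, whose residue can be chosen to make $e_l=0$. For the other nodes $l\ne i$, we obtain $e_l=0$ by choosing their positions. The position of $i$ still gives three distinct values of $e_i$. Hence (9) forces $\beta_0=\beta_i=c_i=0$, as required.

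For almost every $\omega$, the full symbol of $\mathcal L_*$ is therefore injective at every complex $\zeta$. By the Nullstellensatz and Cramer's rule, $\mathcal L_*$ has a differential left inverse, of some order $M_1$. The same reasoning applied to the principal symbol, which loses rank only at zero, shows that the solutions of the principal part are polynomials of degree below some $M_2$. Put $M=M_1+M_2$.

Define the *jet map* of $\mathcal L$ to send the degree-$M$ Taylor polynomial of $U=(A,\beta)$ to the degree-$(M-1)$ Taylor polynomial of $\mathcal LU$. The jet map of $\mathcal L_*$ is injective. Indeed, for a polynomial in its kernel, the left inverse shows that there are no terms of degree below $M_2$. Its lowest homogeneous part is annihilated by the principal part, and so must be zero.

We transfer this to $\mathcal L$ by a scaling familiar from elliptic problems with a large parameter [14]. Multiply all positions and values by $t$, keep the gradients, and set all higher derivatives of the mechanisms to zero. Measure displacements in units of $1/t$, and replace $(\beta_0,\beta_l)$ by $(t\beta_0,\beta_l/t)$. After its rows are rescaled, $\mathcal L$ converges to $\mathcal L_*$ as $t\to\infty$, together with all derivatives of its coefficients. Its jet map is thus injective for large $t$. The entries of the jet map are rational in the positions and in the derivatives of $f$ up to order $M$. It is therefore injective for generic values of these quantities.

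**Step 4: conclusion.** Take $d+1$ copies of the grid of Step 3, with distinct positions. Repeat the count of Step 1, now with $z$ as the only parameter. The bounds $M_1,M_2$ do not require a further choice of model, so we may enlarge the degree of the added polynomials to allow interpolation up to order $M$. For almost every choice of perturbation and positions, the claim of Step 1 holds, and for every $z$ the jet map is injective on at least one copy. It remains injective at nearby positions.

If $T_z(a,\beta)=0$, it follows that $\beta=0$ and that each $a_l$ vanishes on an open set. By analyticity, $a=0$.

Suppose now that the proposition fails. Then there are $z_n\to z$ and unit vectors $(a_n,\beta_n)$ with $T_{z_n}(a_n,\beta_n)\to0$, and hence $T_z(a_n,\beta_n)\to0$. By Rellich's theorem and (8), a subsequence converges in $H^1$ to a unit vector in the kernel of $T_z$. This is a contradiction. $\square$

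## 4 Learning the mechanisms from observational data

Given a model $\theta^0$ and a small fixed $\varepsilon>0$, let $\mathcal U$ be the set of models with $|\alpha-\alpha^0|\le\varepsilon$ and $\|f_l-f_l^0\|_{H^s(\mathbb R^{\mathrm{pa}(l)})}\le\varepsilon$ for all $l$. All mechanisms vary at once. The local minimax risk for node $i$, based on $n$ independent observations, is

$$\mathcal R_n(i)=\inf_{\hat f_i}\,\sup_{\theta\in\mathcal U}\ \mathbb E_\theta\|\hat f_i-f_i\|^2_{L^2(Q_i)}.$$

Suppose that $k$ of the edges into $i$ are loop edges and $m$ are not. Define

$$\psi_n=\begin{cases}n^{-2s/(2s+m)},&k\le1,\\ (n/\log n)^{-2s/(2s+m)},&k=2,\\ n^{-2s/(2s+m+k-2)},&k\ge3.\end{cases}$$

**Theorem 2** *For every graph, every model $\theta^0$ and all sufficiently small $\varepsilon$, we have $\mathcal R_n(i)\gtrsim\psi_n$. If $\theta^0$ is coercive, then $\mathcal R_n(i)\asymp\psi_n$. In particular, on a graph without nested edges this is the exact rate at every node, for an open and dense set of monotone models.*

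The implicit constants do not depend on $n$.

**Proof.** For a multi-index $\nu\in\mathbb N_0^{\mathrm{pa}(i)}$, let $\nu'$ consist of its $k$ loop coordinates. Put

$$W(\lambda)=\sum_{|\nu|_\infty\le\lambda}\frac1{1+|\nu'|^2}.$$

In the three cases above, this has order $\lambda^m$, $\lambda^m\log\lambda$ and $\lambda^{m+k-2}$. Choose $\lambda$ with $\lambda^{2s}W(\lambda)\asymp n$. Then $\lambda^{-2s}\asymp W(\lambda)/n\asymp\psi_n$.

*Lower bound.* Let $\chi$ be smooth, compactly supported and equal to one on $Q_i$. For signs $\sigma_\nu$, perturb $f_i^0$ by

$$\chi(x)\sum_{|\nu|_\infty\le\lambda}\sigma_\nu t_\nu\prod_{j\in\mathrm{pa}(i)}\cos(\pi\nu_jx_j/L),\qquad t_\nu^2=\frac{\eta}{n(1+|\nu'|^2)}.$$

The squared $H^s$ norm is $O(\eta\lambda^{2s}W(\lambda)/n)=O(\eta)$. For a small constant $\eta$, all these models lie in $\mathcal U$.

Along the segment between two models that differ in the sign $\sigma_\nu$, the score (3) is bounded by $Ct_\nu(1+|e_i|+|\nu'|)$. The squared Hellinger distance is bounded by the integral of the Fisher information along the segment, and is thus $O(\eta/n)$. The cosine products are orthogonal on $Q_i$, with norms bounded below. Assouad's lemma [15] gives $\mathcal R_n(i)\gtrsim\sum_\nu t_\nu^2\asymp\psi_n$.

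*A pilot estimate.* Let $\theta^0$ be coercive. For small $\varepsilon$, (4) holds uniformly on $\mathcal U$. Take $\theta,\bar\theta\in\mathcal U$ and $h=\theta-\bar\theta$. Write $\|h\|_\infty$ for the largest absolute value on $Q$ of $b$, $a$ and the loop derivatives of $a$. The density (2) is a smooth function of the corresponding quantities, so on $Q$,

$$p_\theta/p_{\bar\theta}-1=S_{\bar\theta}h+\delta,\qquad\|\delta\|_2\lesssim\|h\|_\infty\|h\|. \tag{10}$$

For small $\varepsilon$, this implies

$$\|p_\theta-p_{\bar\theta}\|_{L^2(Q)}\asymp\|h\|. \tag{11}$$

Each function that enters $\|h\|_\infty$ has at most $\Delta$ arguments and is bounded in $H^\Delta$. The Gagliardo–Nirenberg inequality gives $\|h\|_\infty\lesssim\|h\|^{1/2}$, and hence $\|\delta\|_2^2\lesssim\|h\|^3$.

Replace all observations outside $Q$ by one common symbol. By (11), the Hellinger distance $H$ between the resulting laws is comparable to $\|h\|$. The metric entropy of Sobolev balls then bounds their entropy at radius $\eta<1$ by $C\eta^{-\Delta/(s-1)}\le C/\eta$. For a family with this Hellinger entropy, the Le Cam–Birgé construction [16] gives an estimator with values in a finite net and $\mathbb EH^q\lesssim n^{-q/3}$ for each $q\ge1$. Applying it to half of the sample yields $\bar\theta\in\mathcal U$ with

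$$\mathbb E\|\delta\|_2^2\lesssim\mathbb E\|\theta-\bar\theta\|^3\lesssim1/n. \tag{12}$$

*The correction.* We apply a one-step correction, as in semiparametric estimation [17], to each low-order coefficient of $a_i=f_i-\bar f_i$. Let $\phi_\nu$ be the orthonormal tensor Legendre polynomials on $Q_i$. The Legendre differential equation gives, for every $h\in\mathcal H$,

$$\langle a_i,\phi_\nu\rangle^2\lesssim\frac{\|h\|^2}{1+|\nu'|^2}. \tag{13}$$

Truncating the expansion at $|\nu|_\infty\le\lambda$ has squared error $O(\lambda^{-2s}\|a_i\|_{H^s}^2)$ [18].

By coercivity, $S_{\bar\theta}$ has a uniformly bounded left inverse $S^+:L^2(Q)\to\mathcal H$. Let $g_\nu\in L^2(Q)$ represent the functional $v\mapsto\langle(S^+v)_i,\phi_\nu\rangle$, where the subscript selects the perturbation of $f_i$. Extend $g_\nu$ by zero. By (13), $\|g_\nu\|_2^2\lesssim(1+|\nu'|^2)^{-1}$. With $\mathbb P'$ denoting the average over the second half of the sample, set

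$$\hat\gamma_\nu=\mathbb P'\Big[\frac{g_\nu}{p_{\bar\theta}}\Big]-\int_Qg_\nu,\qquad\hat f_i=\bar f_i+\sum_{|\nu|_\infty\le\lambda}\hat\gamma_\nu\phi_\nu.$$

Conditionally on the pilot, (10) shows that $\hat\gamma_\nu$ has mean $\langle a_i,\phi_\nu\rangle+\langle(S^+\delta)_i,\phi_\nu\rangle$. By Bessel's inequality, the squared biases sum to $O(\|\delta\|_2^2)$. The variance of $\hat\gamma_\nu$ is $O(\|g_\nu\|_2^2/n)$. Together with (12), this gives

$$\mathbb E\|\hat f_i-f_i\|^2_{L^2(Q_i)}\lesssim\lambda^{-2s}+\frac{W(\lambda)}n+\frac1n\lesssim\psi_n.\qquad\square$$

**Unknown graph**
For bounded mechanisms, neither the graph nor the neighbourhood has to be known. Consider a finite union of families, each consisting of coercive models with a common graph, in which every mechanism depends on all its parents. Suppose that each family is closed under locally uniform convergence. Suppose also that there are common bounds on the $C^s$ norms, on the $\alpha_l^{\pm1}$, and on the derivatives by a matrix of spectral radius below one. The union is then compact.

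As $x_i\to\infty$ with the other coordinates fixed,

$$\log p_\theta(x)=-\alpha_ix_i^2/2+\alpha_ix_if_i(x_{\mathrm{pa}(i)})+O(1).$$

Hence the law determines $\theta$, and by compactness it does so continuously in Kolmogorov distance. A minimum-distance fit on a separate part of the sample therefore finds the graph and a small $C^1(Q)$ neighbourhood of $\theta$, except with exponentially small probability. The upper bound used only closeness in $C^1(Q)$ and boundedness in $H^s(Q)$. After clipping the estimate, it holds uniformly on the whole union.

## 5 Examples

**Complete graphs.** An edge that belongs to a two-cycle is never nested. Theorem 2 thus covers the unrestricted model, in which each variable depends on all the others. The table compares its generic rates with those of an experiment that randomizes all parents of the target. Such an experiment cuts the cycles through the target and leaves a regression problem.

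| Variables | Parents | Observation with feedback | Randomized parents |
|---|---|---|---|
| 2 | 1 | $1/n$ | $n^{-2s/(2s+1)}$ |
| 3 | 2 | $(\log n)/n$ | $n^{-2s/(2s+2)}$ |
| 4 | 3 | $n^{-2s/(2s+1)}$ | $n^{-2s/(2s+3)}$ |
| $d\ge4$ | $d-1$ | $n^{-2s/(2s+d-3)}$ | $n^{-2s/(2s+d-1)}$ |

Monotonicity can be dropped here, as it can whenever no node sees another. It was used only to keep the frozen entries in Lemma 1 nonzero. In such a graph, a frozen node $l$ occurs in that lemma only if $N_K=\{l\}$. The equation is then $\rho_lc_l=0$, and the path showing that $\rho_l\neq0$ does not use row $l$.

**Sparse and typical graphs.** A nested edge belongs to a feed-forward triangle $u\to v\to l$, $u\to l$, inside its component. All graphs without such triangles are therefore covered. In a uniformly random directed graph, a given ordered pair satisfies one of the two inclusions between parent or child sets with probability at most $2(3/4)^{d-2}$. With probability tending to one, the graph is strongly connected and has no nested edge.

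**A nested edge that removes the gain.** Take the edges $1\to2$, $2\to3$, $1\to3$ and $3\to1$, with smooth, compactly supported mechanisms. Replace $f_2$ by $f_2+a$, and $f_3(x_1,x_2)$ by $f_3(x_1,x_2-a(x_1))$. The new density is exactly $p_\theta(x_1,x_2-a(x_1),x_3)$. Hellinger distances in this family are bounded by a constant times the $L^2$ distances between the functions $a$. The lower bound of Section 4, with $t_\nu^2=\eta/n$, now gives $\mathcal R_n(2)\gtrsim n^{-2s/(2s+1)}$. Thus $f_2$ is as hard to learn as a regression function, although its only incoming edge lies on a cycle.

## 6 Discussion and Conclusion

We have shown that the determinant in the likelihood of a cyclic additive noise model improves the rate at which its mechanisms can be learned. On graphs without nested edges, it generically supplies one derivative of information along every loop edge. This yields the stability estimate (11) and exact minimax rates, with up to two fewer effective dimensions than regression. For strongly connected graphs, nested edges are precisely the obstruction to the underlying inequality.

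The results have several limits. They assume independent Gaussian noise and smoothness $s\ge\Delta+1$. The constants are not explicit and deteriorate when the feedback is weak, so the gain may require large samples. The pilot estimator is not computationally efficient, and we have not shown that the Gaussian process method of [2] attains these rates. Finally, for graphs with nested edges we have proved only lower bounds, and their exact exponents remain open.
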